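# Worst-Case Overshoot of Decentralized Voltage Control with Heterogeneous Update Rates in Linearized Distribution Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local integral control of reactive power brings the voltages of a linearized radial feeder into their acceptable range. Qu, Li and Dahleh showed that the required stepsize does not depend on $T_a$, the longest time between two updates of a bus. We ask what $T_a$ costs during the transient. With synchronous, undelayed updates, the Euclidean norm of the voltage violation never increases. For $T_a\ge2$ and a number of buses $n\ge CT_a^{1/10}$, we show that the worst-case growth of this norm is $T_a^{\Theta(n)}$. The upper bound $(3072\,T_a)^n$ holds for all reactances, ranges and bounded delays, provided that the stepsize is at most half of the known convergence limit. The lower bound uses widely spread reactances and specially chosen update times, but no delay, and holds for all sufficiently small stepsizes. Exponential growth already occurs on unbranched feeders where each bus skips an arbitrarily small fixed fraction of its updates.

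## I. Introduction

A distribution feeder has to keep the voltage of every bus within a narrow range. Inverters can support this task by adjusting their reactive power, and when communication is unavailable each must act on its own reading and its own clock. A control rule for this setting should therefore tolerate updates that are irregular and late.

Qu, Li and Dahleh [1] proposed such a rule, their Algorithm 1, in which each bus integrates its own voltage violation. They proved convergence when every bus updates at least once in $T_a$ steps and readings are at most $T_d$ steps old. Their stepsize condition involves $T_d$ but not $T_a$, so heterogeneous update rates appear to be harmless. Equipment, however, is exposed to the whole trajectory. How much worse can a violation become before it is removed, and how does this depend on $T_a$?

In this paper we answer the question for the linearized model of [1]. The *amplification* of a run is the peak Euclidean norm of the violation divided by its initial norm. It equals $1$ for synchronous, undelayed updates. We first show that this guarantee does not survive any fixed amount of irregularity. If each bus may skip one update in a million, the amplification can be exponential in the number $n$ of buses, and reducing the stepsize does not help. For $T_a\ge2$ and $n\ge CT_a^{1/10}$ it can reach $T_a^{cn}$, where $c,C>0$ are absolute constants.

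We then show that the amplification never exceeds $(3072\,T_a)^n$ when the stepsize is at most half the limit in [1]. This bound is independent of the reactances and of $T_d$. Under the same condition, the root mean square of the violation over any initial time interval is at most $12T_a$ times its initial value, so large peaks are relatively brief.

### A. Related Work

Work on asynchronous voltage control has concentrated on convergence. Besides [1], Liu, Shi and Zhu [3] prove that asynchrony leaves the admissible stepsize of a local gradient-projection controller unchanged. Reference [4] treats asynchronous and delayed communication, and [5] studies the stability of independently tuned integral loops. The Lyapunov argument of [1], centered at the feasible voltage nearest to the initial one, bounds the amplification by the square root of the condition number of the reactance matrix. That bound can be arbitrarily large even for two buses, and it does not involve $T_a$.

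Algorithm 1 is also related to relaxed projections taken in arbitrary order. Boundedness of such iterations is proved in [6], [7], and path lengths are bounded in [8]. The constants there depend on angles between subspaces, which here depend on the reactances. We know of no published estimate of the worst case in terms of $n$ and $T_a$.

Our treatment of delays follows [1], which draws on [9]. The Lyapunov functions of Section IV are quadratic versions of Peetre's $K$-functional. The lower bound uses classical averaging and time-scale separation, together with the principle of switched-capacitor voltage multipliers (see, e.g., [10]).

Section II gives the model. Section III proves the lower bound and Section IV the upper bound. Section V works through a small example, and Section VI concludes.

## II. Preliminaries: Network Model and Problem Formulation

### A. Linearized branch flow model

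The feeder is a tree with substation $0$, buses $1,\dots,n$ and line reactances $x_k>0$. In the Simplified DistFlow model [1], [2], the squared voltages $v$ and the controlled reactive injections $q$ satisfy
$$v(t+1)=Xq(t)+v^{par},\qquad X_{ij}=2\sum_{k\in\mathcal P_i\cap\mathcal P_j}x_k .$$
Here $\mathcal P_i$ is the path from $0$ to $i$, and the constant $v^{par}\in\mathbb R^n$ is the operating condition.

We call $\omega_k=1/(2x_k)$ the *weight* of line $k$. The inverse of $X$ is the grounded Laplacian $L=B^T\Omega B$, where $\Omega=\mathrm{diag}(\omega_k)$ and $B$ is the line–bus incidence matrix without the substation. Note that $\det B=\pm1$. We write $\sigma$ for the largest eigenvalue of $X$ and $\|\cdot\|$ for the Euclidean norm.

### B. Problem formulation

The violation at bus $i$ is $d_i(v_i)=[v_i-\bar v_i]^+-[\underline v_i-v_i]^+$. Algorithm 1 of [1] sets $q(t)=q(t-1)+\alpha(t)$, where
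$$\alpha_i(t)=\begin{cases}-\epsilon\, d_i\big(v_i(t-\tau_i(t))\big),&t\in T_i,\\ 0,&t\notin T_i,\end{cases}$$
and $T_i\subseteq\{1,2,\dots\}$ is the set of update times of bus $i$. The system starts at rest, with $q(t)=0$ for $t\le0$. Thus $v(t+1)=v(t)+X\alpha(t)$ for all $t$.

**Assumption 1.** Any $T_a$ consecutive positive integers contain an element of each $T_i$, and $0\le\tau_i(t)\le T_d$.

Convergence is proved in [1] for $\epsilon<2/(\sigma+2\|X\|_FT_d)$. We assume $\delta:=\|d(v(1))\|>0$ and study
$$\mathcal A=\sup_{t\ge1}\|d(v(t))\|/\delta .$$

**Proposition 1.** *If $T_a=1$, $T_d=0$ and $\epsilon\sigma\le2$, then $\mathcal A=1$.*

*Proof.* The function $\frac12\|d(v)\|^2$ has the $1$-Lipschitz gradient $d(v)$. One step therefore changes it by at most $-\epsilon d^TXd+\frac12\epsilon^2d^TX^2d\le0$. ∎

## III. Voltage Control with Skipped Updates: Exponential Overshoot

In this section all buses share one acceptable range. It is arbitrary and may be a single point.

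**Theorem 2.**

*(a) For each integer $P\ge2$ there is $c_P>0$ such that, for all large $n$, some unbranched $n$-bus feeder and operating condition have the following property. For every sufficiently small $\epsilon$, there is a schedule without delays, in which each bus skips at most one of any $P$ consecutive steps, with $\mathcal A\ge2^{c_Pn}$.*

*(b) There are absolute constants $c,C>0$ such that, for all $T_a\ge2$ and $n\ge CT_a^{1/10}$, some radial $n$-bus feeder and operating condition have the following property. For every sufficiently small $\epsilon$, there is a schedule satisfying Assumption 1 with $T_d=0$ and $\mathcal A\ge T_a^{cn}$.*

For a one-point range and small $\epsilon$, the voltage error $e$ follows $L\dot e=-K(t)e$, where the diagonal matrix $K$ holds the update rates. This equation also describes a circuit with a capacitor on every line and a variable resistor from every bus to ground. We will build a voltage multiplier from these parts.

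### A. Reduction to approximate paths

Fix $\gamma\in(0,1)$. A *rate matrix* is a diagonal matrix with entries in $[1-\gamma,1+\gamma]$. A current vector $j$ is *admissible* for $y$ if $j=Ky$ for some rate matrix, that is, if $|j_i-y_i|\le\gamma|y_i|$ for all $i$. Moving $y$ by $\eta$ moves its set of admissible currents by at most $2\eta$.

Given a Laplacian $L$, the *defect* of a Lipschitz path $e(t)$ on a finite interval is the essential supremum of the distance from $-L\dot e(t)$ to the currents admissible for $e(t)$. The first lemma shows that a path of small defect stays near an exact solution, whatever the weights are.

**Lemma 3.** *Let $L$ be a positive definite $n\times n$ matrix and $K(t)$ a measurable rate matrix. If a Lipschitz path satisfies $y(0)=0$ and $\|L\dot y+Ky\|\le\eta$, then $\|y(t)\|\le C_{n,\gamma}\,\eta$, where $C_{n,\gamma}$ depends only on $n$ and $\gamma$.*

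*Proof.* Use an orthonormal eigenbasis of $L$, with eigenvalues $\lambda_1\le\dots\le\lambda_n$. Let $Y_r=\sup_t\|(y_{r+1},\dots,y_n)\|$, so that $Y_n=0$. For $E=\sum_{k\le r}\lambda_ky_k^2$ and $\rho=\|(y_1,\dots,y_r)\|$ we have
$$\tfrac12\dot E\le-(1-\gamma)\rho^2+(2Y_r+\eta)\rho .$$
Put $\theta=(2Y_r+\eta)/(1-\gamma)$. If $E>\lambda_r\theta^2$, then $\rho>\theta$ and $\dot E<0$. Hence $E\le\lambda_r\theta^2$ at all times, and $|y_r|\le\theta$. This gives $Y_{r-1}\le Y_r+\theta$, and downward induction on $r$ finishes the proof. ∎

Now consider a tree on $m$ buses with no substation. Its Laplacian annihilates the constant vector $\mathbf 1$, and $LL^+j=j$ whenever $j$ has sum zero, where $L^+$ is the pseudoinverse.

For vectors $w,u$ of mean zero, we write $w\to u$ if, for every $\eta>0$, there are positive weights and a path of defect at most $\eta$ from $w$ to a point within $\eta$ of $u$. Multiplying the weights and the duration of a path by the same factor leaves its defect unchanged. We measure $u$ by its *spread*
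$$S(u)=\min_{z\in\mathbb R}\frac1m\sum_i|u_i+z| .$$

**Lemma 4.** *Suppose that $w\to u$ on a tree with $m$ buses, $0<\|w\|_\infty\le1$, and $n\ge2m$. Then there are an $n$-bus feeder, unbranched if the tree is a path, and an operating condition such that, for every small enough $\epsilon$, some schedule without delays gives $\mathcal A\ge S(u)/2$. For every $P$, each bus updates at least $\lfloor P\frac{1-\gamma}{1+\gamma}\rfloor$ times in any $P$ consecutive steps.*

*Proof.* Suppose first that the range is a point. Take a path of defect $\eta$. Attach the substation and the remaining buses by lines of small weight, and extend the path by zero. Since the path is Lipschitz, small enough weights keep the defect below $2\eta$. Choose $K(t)$ to give the nearest admissible current. By Lemma 3, the solution of $\dot e=-XKe$ starting at $(w,0)$ ends within $O(\eta)$ of $(u,0)$. Moreover $\|u\|/\|w\|\ge S(u)$.

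If the range has positive width, start from the $m$-bus feeder obtained in this way. Scale the solution down until $\|e\|_\infty$ stays below a third of the width. Split each bus $i$ into two buses in series, joined by a reactance $\xi$. Give both the rate $K_{ii}$, and start them at $\bar v+e_i(0)$ and $\underline v+e_i(0)$. For $\xi=0$ their violations are $[e_i]^+$ and $-[-e_i]^+$, so the pair acts exactly as bus $i$ did and contributes the same squared violation. Any remaining buses are appended at mid-range and never act. The solution is continuous in $\xi$, so a small $\xi>0$ will do.

In both cases, after rescaling time, we have a solution of $\dot v=-XK(t)d(v)$ on a finite interval, with amplification at least $\frac34S(u)$ and rates in $[\frac{1-\gamma}{1+\gamma},1]$. Set all rates to $1$ afterwards. Let bus $i$ update at those steps $t$ at which $\lfloor\epsilon^{-1}\int_0^{\epsilon t}K_{ii}\rfloor$ increases. This schedule has the stated density.

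The number of updates up to step $t$, multiplied by $\epsilon$, is within $\epsilon$ of $\int_0^{\epsilon t}K_{ii}$. Summation by parts shows that the continuous solution satisfies the summed form of Algorithm 1 up to $O(\epsilon)$. By Gronwall's inequality, the two trajectories differ by $O(\epsilon)$ on the interval. ∎

### B. Proof of the lower bound

The next two lemmas concern two copies of a tree joined by one line. Paths are joined end to end. We write $|y|$ for the entrywise absolute value.

**Lemma 5.** *If $w\to u$ and $\beta=\gamma S(u)>0$, then $(w,w)\to(u+\beta\mathbf 1,\,u-\beta\mathbf 1)$.*

*Proof.* For $|z|\le\beta$ and $y=u+z\mathbf 1$, the current
$$j(z)=y-\frac{mz}{\sum_i|y_i|}\,|y|$$
is admissible for $y$ and has sum zero. Let both copies follow a path of defect $\eta$, with Laplacian $L_0$, to a point $u'$ within $\eta$ of $u$. Continue for a time $h$ along
$$e(t)=u'+z(t)\mathbf 1-L_0^+\int_0^tj(z(t'))\,dt',\qquad z(t)=\pm\beta t/h,$$
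with one sign in each copy. Then $-L_0\dot e=j(z(t))$, and $e(t)$ is within $\eta+O(h)$ of $u+z(t)\mathbf 1$. So the defect is at most $2\eta+O(h)$. Take $h$ small, and then join the copies by a line of small enough weight. ∎

Lemma 5 alone gives only polynomial growth in the number of buses. In the next lemma, the first copy makes the whole network oscillate. The second copy rectifies this oscillation to obtain its initial state, so the two gains multiply.

**Lemma 6.** *If $w\to u$, $\|w\|_\infty\le1$ and $\beta=\gamma^2S(u)/8>0$, then $(w,0)\to(u,\beta u)$.*

*Proof.* We first construct the currents. Let $z(\theta)$ be the $1$-periodic triangle wave with mean zero, $z(0)=0$ and amplitude $a=\gamma S(u)/4$. Then $\beta=\gamma a/2$. For $\rho\in[0,1]$ put
$$y(\rho,\theta)=(u,\rho\beta w)+\rho z(\theta)\mathbf 1 .$$
On the second copy let
$$j_i=y_i-\nu_i|y_i|,\qquad \nu_i=\frac{\beta w_i}{\int_0^1|\beta w_i+z(\theta)|\,d\theta}.$$
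The denominator is at least $a/2$, so $|\nu_i|\le\gamma$. Each of these $j_i$ has mean zero in $\theta$. Their sum has absolute value at most $ma+\gamma m(a+\beta)\le3ma$.

On the first copy let $j_i=y_i-\nu(\rho,\theta)|y_i|$, with $\nu$ chosen so that all $2m$ currents sum to zero. On this copy $|\sum y_i|\le ma$ and $\sum|y_i|\ge mS(u)$, so $|\nu|\le4a/S(u)=\gamma$.

Thus $j(\rho,\theta)$ is continuous and admissible for $y(\rho,\theta)$. Its mean in $\theta$ has the form $\bar j=(j^0(\rho),0)$, where $j^0$ has sum zero.

Now take a path of defect $\eta$, with Laplacian $L_0$, from $w$ to a point $u'$ within $\eta$ of $u$. Give the copies the Laplacians $L_0$ and $hL_0$, and join them with weight $\kappa$. Call the resulting Laplacian $L$. We will choose $h$ small, then $\kappa$ small, and then an integer $N$ large. The new path has three phases.

1. The first copy moves from $w$ to $u'$ while the second stays at $0$. The defect is at most $\eta+O(\kappa)$.

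2. For $0\le t\le\sqrt h$, set $\rho=t/\sqrt h$ and $\theta=N\rho$, and let
$$e(t)=y(\rho,\theta)+\Big(u'-u-L_0^+\!\int_0^tj^0,\ 0\Big)-L^+\!\int_0^t(j-\bar j).$$
Since $L\mathbf 1=0$, the oscillation of $y$ does not contribute to $L\dot e$. Therefore
$$-L\dot e=j-(0,\sqrt h\,\beta L_0w)+O(\kappa),$$
where the last constant depends on $h$ but not on $N$. The integral of $j-\bar j$ tends to zero uniformly as $N\to\infty$, because its integrand is continuous and has mean zero in $\theta$. Hence $\|e-y\|\le\eta+O(\sqrt h)+o(1)$. With our order of choices, the defect is $O(\eta)$ and the phase ends within $O(\eta)$ of $(u,\beta w)$.

3. Starting from this endpoint, the second copy follows the increments of $\beta$ times the original path, sped up by the factor $1/h$. The first copy moves with velocity $-L_0^+u$. This takes time $O(h)$, has defect $O(\eta)+O(h)+O(\kappa)$, and ends within $O(\eta)+O(h)$ of $(u,\beta u)$.

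The constants multiplying $\eta$ depend only on $\beta$, and $\eta$ is arbitrary. ∎

For large $T_a$ we also need a stronger initial tree, which is constructed in the Appendix.

**Lemma 7.** *If the integer $k$ is large enough and $\frac{1+\gamma}{1-\gamma}\ge k^{10}$, then on some tree with $3k+2$ buses we have $w\to u$ with $0<\|w\|_\infty\le1$ and $S(u)\ge(k/2)^k/(3k+2)$.*

We can now prove Theorem 2.

*Proof.* Suppose that $w\to u$ on $m$ buses, with $0<\|w\|_\infty\le1$, and put $g=\gamma^2S(u)/16$. Since $S((u,\beta u))\ge\beta S(u)/2$, Lemma 6 doubles $m$ and replaces $g$ by at least $g^2$. If $g>1$ and $n\ge2m$, apply it $p$ times, where $p$ is largest with $2^{p+1}m\le n$. Lemma 4 then gives
$$\mathcal A\ge g^{\,n/(4m)}. \tag{1}$$

(a) Choose $\gamma$ with $\frac{1-\gamma}{1+\gamma}=1-\frac1P$. Start from the trivial relation $(1,-1)\to(1,-1)$ and apply Lemma 5 repeatedly. The entries of $u$ are then all the signed sums $\pm1\pm\beta_1\pm\dots\pm\beta_l$.

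If their mean square is $\mu^2$, their mean fourth power is at most $3\mu^4$. By symmetry and Hölder's inequality, $S(u)=\frac1m\sum|u_i|\ge\mu/\sqrt3$. Each application therefore multiplies $\mu^2$ by at least $1+\gamma^2/3$. We reach $g\ge2$ on a path whose size depends only on $P$, and (1) proves (a).

(b) Choose $\gamma$ with $\frac{1+\gamma}{1-\gamma}=T_a$, and let $k=\lfloor T_a^{1/10}\rfloor$. If $T_a$ exceeds an absolute constant $T_0$, Lemma 7 gives $m\le4k$ and $g\ge k^{k/2}$. By (1), $\mathcal A\ge k^{n/32}\ge T_a^{n/640}$ for $n\ge8k$. For $2\le T_a\le T_0$, use (a) with $P=2$ and adjust $c$ and $C$. ∎

## IV. A Bound That Holds on Every Radial Feeder

In this section the acceptable ranges may differ from bus to bus.

**Theorem 8.** *Suppose that Assumption 1 holds and $\epsilon\sigma(2T_d+1)\le1$. On every radial feeder with $n$ buses, and for every operating condition,*
$$\mathcal A\le(3072\,T_a)^n .$$
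*Moreover, $\frac1N\sum_{t=1}^N\|d(v(t))\|^2\le130\,T_a^2\delta^2$ for every $N\ge1$.*

Since $\|X\|_F\ge\sigma$, the stepsize condition holds whenever $\epsilon$ is at most half the limit in [1]. Together with Theorem 2(b), this shows that the worst-case amplification is $T_a^{\Theta(n)}$ for $T_a\ge2$ and $n\ge CT_a^{1/10}$.

### A. Proof of the upper bound

We use one Lyapunov function for each time scale $s$. Passing from a long scale to a shorter one costs at most their ratio. The tree structure lets us cross certain gaps in the spectrum of $L$ at constant cost, and a determinant inequality bounds the total cost of the other scales.

By rescaling $X$ and $q$ we may take $\epsilon=1$, so that $\sigma(2T_d+1)\le1$. Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $L$, and let $\mathcal B$ be the box $[\underline v,\bar v]$. For $s>0$ define
$$\Psi_s(v)=\min_{b\in\mathcal B}\,(v-b)^T(I+sX)^{-1}(v-b),\qquad H(t)=\sigma\sum_{l=1}^{T_d}(T_d+1-l)\|\alpha(t-l)\|^2,$$
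$$W_s(t)=\Psi_s(v(t))+H(t)/s,\qquad M_s=\max\Big\{\delta^2,\ \sup_{t\ge1}W_s(t)\Big\}.$$
The matrix $s(I+sX)^{-1}$ increases to $L$ as $s$ grows. Hence $sM_s$ is nondecreasing in $s$. Also $W_s(1)\le\delta^2$.

**Lemma 9.** *For all $s>0$ and $t\ge1$,*
$$W_s(t+1)\le\Big(1+\frac2s\Big)W_s(t)-\frac{\|\alpha(t)\|^2}{2s},\qquad sW_s(t)\le\lambda_n\delta^2 .$$

*Proof.* Fix $b\in\mathcal B$, and write $e=v(t)-b$ and $\alpha=\alpha(t)$. We have $d_i(y)(y-b_i)\ge d_i(y)^2$ for all $y$. A delayed reading differs from $v_i(t)$ by at most $\sum_{l=1}^{T_d}|(X\alpha(t-l))_i|$. Therefore
$$2\alpha^Te\le-2\|\alpha\|^2+\sigma\sum_{l=1}^{T_d}\big(\|\alpha\|^2+\|\alpha(t-l)\|^2\big).$$
Since $H(t+1)-H(t)=\sigma T_d\|\alpha\|^2-\sigma\sum_{l=1}^{T_d}\|\alpha(t-l)\|^2$, the stepsize condition gives
$$2\alpha^Te+\sigma\|\alpha\|^2+H(t+1)-H(t)\le-\|\alpha\|^2. \tag{2}$$
It follows that $e^TLe+H$ is nonincreasing in $t$. Taking $b$ nearest to $v(1)$ proves the second claim.

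For the first, let $b$ attain $\Psi_s(v(t))$ and put $R=(I+sX)^{-1}$. Then $sRX=I-R$, so
$$s\big[(e+X\alpha)^TR(e+X\alpha)-e^TRe\big]\le2\alpha^Te+\sigma\|\alpha\|^2+\tfrac12\|\alpha\|^2+2\|Re\|^2 .$$
Now use (2) and $\|Re\|^2\le e^TRe$. ∎

For an integer $s\ge1$, a *window* is a set of $s$ consecutive positive times. Since $(1+2/s)^s<8$, Lemma 9 yields
$$W_s(t')\le8W_s(t)\quad(t\le t'\le t+s),\qquad \frac1s\sum_{t'=t}^{t+s-1}\|\alpha(t')\|^2\le16W_s(t). \tag{3}$$

**Lemma 10.** *Over any window, the mean of $\|d(v(t))\|^2$ is at most $130T_a^2M_s$, and the mean of $H(t)$ is at most $8T_dM_s$. For the window $\{1,\dots,s\}$, we may replace $M_s$ by $\delta^2$.*

*Proof.* Each $d_i$ is $1$-Lipschitz. If $t>T_a$, compare $v_i(t)$ with the reading used by bus $i$ at an update in $[t-T_a,t-1]$. If $t\le T_a$, compare $v(t)$ with $v(1)$. In both cases
$$\|d(v(t))\|\le\delta+\sum_{l=1}^{T_a+T_d}\pi_l\|\alpha(t-l)\|,$$
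where $\pi_l=\sigma+1$ for $l\le T_a$ and $\pi_l=\sigma$ otherwise. As $\sum\pi_l\le2T_a$, we obtain
$$\|d(v(t))\|^2\le2\delta^2+4T_a\sum_l\pi_l\|\alpha(t-l)\|^2 .$$
Average this over the window and apply (3), recalling that $\alpha$ vanishes at nonpositive times. The bound for $H$ follows in the same way, because its coefficients sum to at most $T_d/2$. ∎

Number the lines so that $\omega_1\le\dots\le\omega_n$, and let $a_r=\omega_1+\dots+\omega_r$.

**Lemma 11.** *We have $\lambda_r\le2a_r$ for all $r$. If $r<n$ and $4a_r\le s\le\lambda_{r+1}$, then for every $v$,*
$$\Psi_s(v)\le6\,\Psi_{\lambda_{r+1}}(v)+\frac{8a_r}{s}\|d(v)\|^2 .$$

*Proof.* Delete lines $1,\dots,r$, and let $L'$ be the grounded Laplacian of what remains. There are $r$ components that do not contain the substation, and their indicator vectors span $\ker L'$. Also $0\preceq L-L'\preceq2a_rI$. Weyl's inequality gives $\lambda_r\le2a_r$. Under the second hypothesis it also shows that the nonzero eigenvalues of $L'$ are at least $\lambda_{r+1}/2$.

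Let $b$ attain $\Psi_s=\Psi_s(v)$, and put $p=(I+sX)^{-1}(v-b)$. Then
$$\Psi_s=p^T(v-b)=\|p\|^2+s\,p^TXp,$$
and optimality of $b$ gives
$$p_i(b_i'-b_i)\le0\qquad\text{for all }i\text{ and all }b'\in\mathcal B. \tag{4}$$

In each of the $r$ components, shrink toward zero those entries of $p$ that have the sign of the component's sum, until that sum vanishes. Call the result $p'$. Let $f_k$ be the sum of $p$ over the buses downstream of line $k$, so that $p^TXp=\sum_kf_k^2/\omega_k$. The sum of $p$ over a component is a signed sum of the $f_k$ on the deleted lines touching it. Hence
$$\|p-p'\|\le\|p-p'\|_1\le2\sum_{k\le r}|f_k|\le2\sqrt{a_r\Psi_s/s}.$$

Since $p'\perp\ker L'$,
$$p'^TXp'=\max_z\,(2p'^Tz-z^TLz)\le\max_z\,(2p'^Tz-z^TL'z)\le2\|p'\|^2/\lambda_{r+1}.$$
Thus $p'^T(I+\lambda_{r+1}X)p'\le3\|p\|^2\le3\Psi_s$.

The entries of $p'$ and of $p-p'$ are nonnegative multiples of those of $p$, so both vectors satisfy (4). Let $b'$ attain $\Psi_{\lambda_{r+1}}(v)$, and note that $v-d(v)\in\mathcal B$. We get
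$$\Psi_s\le p'^T(v-b')+(p-p')^Td(v)\le\sqrt{3\Psi_s\Psi_{\lambda_{r+1}}}+2\sqrt{a_r\Psi_s/s}\;\|d(v)\| .$$
If $\Psi_s>0$, divide by $\sqrt{\Psi_s}$ and square. ∎

We can now prove Theorem 8.

*Proof.* The bound on time averages is part of Lemma 10. For the peak, put $\Lambda=2^{15}T_a^2$ and $s_r=\lceil\Lambda a_r\rceil$. Then $s_r\ge\lambda_r$. Some diagonal entry of $X$ is at least $1/\omega_1$, so $a_r\ge1/\sigma\ge2T_d+1$.

Suppose that $r<n$ and $s=s_r\le\lambda_{r+1}$. By Lemmas 10 and 11, the mean of $W_s$ over any window is at most
$$6M_{\lambda_{r+1}}+\frac{1040T_a^2+4}{\Lambda}M_s\le6M_{\lambda_{r+1}}+\frac{M_s}{16}.$$
For $t\ge s$, apply (3) from a time at which $W_s$ is smallest in the window ending at $t$. For $t<s$, apply it from time $1$. This gives $M_s\le48M_{\lambda_{r+1}}+M_s/2$. Since $M_s$ is finite by Lemma 9, we conclude that $M_{s_r}\le96M_{\lambda_{r+1}}$.

Combine this with the monotonicity of $sM_s$, and use monotonicity alone if $s_r>\lambda_{r+1}$. In both cases
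$$M_{s_r}\le\frac{96\,s_{r+1}}{\max\{s_r,\lambda_{r+1}\}}M_{s_{r+1}}\le96\Lambda\Big(1+\frac{\omega_{r+1}}{\lambda_{r+1}}\Big)M_{s_{r+1}},$$
where we used $s_{r+1}\le2s_r+\Lambda\omega_{r+1}$.

At the longest scale, Lemma 9 gives $M_{s_n}=\delta^2$. At the shortest,
$$\|d(v(t))\|^2\le(1+s_1\sigma)M_{s_1}\le\Lambda(1+\omega_1/\lambda_1)M_{s_1}.$$
Therefore
$$\mathcal A^2\le(96\Lambda)^n\prod_{r=1}^n\Big(1+\frac{\omega_r}{\lambda_r}\Big). \tag{5}$$

Fiedler's inequality [11] states that if positive semidefinite matrices $U,V$ have eigenvalues $\mu_r,\nu_r$, both in increasing order, then $\prod_r(\mu_r+\nu_r)\le\det(U+V)$. Apply it to $\Omega$ and to $\Omega^{1/2}BB^T\Omega^{1/2}$, which has the eigenvalues of $L$. The diagonal entries of $BB^T$ are at most $2$, and $\det\Omega=\det L$. Hadamard's inequality then gives
$$\prod_r(\lambda_r+\omega_r)\le\det\Omega\,\det(I+BB^T)\le3^n\prod_r\lambda_r .$$
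By (5), $\mathcal A^2\le(288\Lambda)^n=(3072\,T_a)^{2n}$. ∎

## V. Case Study

The mechanism of Lemma 5 can be followed by hand. Take an unbranched four-bus feeder with $x_{01}\gg x_{23}\gg x_{12}=x_{34}$, a one-point range, and initial error $(1,-1,1,-1)$. The values below are limits as the reactances separate and $\epsilon\to0$.

First let buses 1 and 4 skip every second update. On a time scale too short for lines $(1,2)$ and $(3,4)$ to respond, each pair of buses shifts until its rate-weighted mean error is zero. The error becomes $(\frac43,-\frac23,\frac23,-\frac43)$.

Next let buses 1 and 3 skip instead, for a time so short that only line $(0,1)$ responds. All four buses shift together, to $(\frac53,-\frac13,1,-1)$. Each update opposed the violation of the bus that made it, and $T_a=2$, yet the largest violation has grown by two thirds.

Widely spread reactances are necessary for exponential growth. Under the stepsize condition of Theorem 8, inequality (2) gives $\mathcal A\le\sqrt{\lambda_n/\lambda_1}$, which is polynomial in $n$ when the reactances are comparable. Theorem 2 thus limits what can be guaranteed without knowledge of the feeder, and is not a prediction for a typical one.

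## VI. Conclusion

On linearized radial feeders, the update bound $T_a$ does not affect whether local integral control converges, but it governs the worst transient. For stepsizes at most half the convergence limit, $T_a\ge2$ and $n\ge CT_a^{1/10}$, the worst-case amplification is $T_a^{\Theta(n)}$. Under synchronous, undelayed updates there is no amplification at all.

The constants in our lower bounds are very small, and the best constant in the exponent remains open. It also remains to study random update times and the nonlinear power flow model.

## Appendix: Proof of Lemma 7

### A. Connecting pairs of buses

For a rate matrix $K$, let $\hat K=K-K\mathbf 1\mathbf 1^TK/\operatorname{tr}K$. This is the Laplacian with conductance $K_{ii}K_{ll}/\operatorname{tr}K$ between each pair of buses $i,l$. The equation $L\dot e=-\hat K(t)e$ is a linear differential equation for $e$ modulo constants.

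Suppose that $K(t)$ is Lipschitz and equals $I$ at both ends of the time interval. Subtracting from a solution its $K$-weighted mean then gives a path of defect zero between vectors of mean zero. The relation $\to$ requires only approximate endpoints. So we may also use piecewise constant $K$, by continuous dependence, and positive combinations of the matrices $\hat K$, by the Lie product formula.

Give two buses the rate $1+\gamma$ and all others the rate $1-\gamma$. Up to a positive factor, $\hat K$ then has conductance $1$ on that pair and at most $k^{-10}$ on every other pair. Adding such matrices, we may *connect* any set of at most $2k$ pairs by unit conductances. This introduces an additional *leakage* conductance in $[0,2k^{-9}]$ on every pair.

### B. The multiplier

The tree consists of a hub, a path of buses $1,\dots,2k$ leaving the hub with unit weights, and leaves $\ell_0,\dots,\ell_k$ attached to the hub with weights $C_r=k^{16(k-r)}$.

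We measure potentials from the hub. Let $y$ be the vector of path potentials, and let $\Delta_i=y_i-y_{i-1}$ with $y_0=0$. If $j$ denotes the currents leaving the path buses, then $\dot\Delta_i=-\sum_{l\ge i}j_l$. Equivalently $\dot y=-Zj$, where $Z_{il}=\min(i,l)$ has eigenvalues in $[\frac14,4k^2]$. The potential of $\ell_r$ changes by the charge it receives divided by $C_r$.

*Claim.* Suppose that $r<k$, that $\ell_r$ has potential $1$, that $\|y\|\le k^2$, and that all leaf potentials lie in $[-2k^2,2k^2]$. Then we can bring $\ell_{r+1}$ to a potential of at least $k/2$, ending in a state that satisfies the same two bounds.

We make all estimates while every potential lies in $[-3k^2,3k^2]$ and that of $\ell_r$ is within $k^{-6}$ of $1$. We check afterwards that neither condition can fail. Under them, the leakage current at each bus is $O(k^{-6})$. As long as $\ell_{r+1}$ is below $k/2$, repeat the following cycle.

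1. For a time $k$, connect the odd path buses to $\ell_r$ and the even ones to the hub. With $y^*=(1,0,\dots,1,0)$ we have $\dot y=-Z(y-y^*)+O(k^{-3})$. Hence $\|y\|\le k^2+O(\sqrt k)$ throughout, and at the end $\|y-y^*\|=O(k^{-3})$.

2. For a time $k$, connect each pair $(2i-1,2i)$. Then $\dot\Delta_{2i}=-\Delta_{2i}+O(k^{-5})$ and $\dot\Delta_{2i-1}=O(k^{-5})$. The even drops decay from about $-1$ to $O(k^{-3})$, while the odd drops remain $1+O(k^{-3})$. Thus $\|y\|_\infty\le k+1$ throughout, and at the end $y_{2k}=k+O(k^{-2})$.

3. For a time $k^{-4}$, connect bus $2k$ to $\ell_{r+1}$. The current is $O(k^2)$, so each path potential, and that of $\ell_{r+1}$, changes by $O(1/k)$. The current is therefore at least $k/3$, and $\ell_{r+1}$ receives a charge of at least $k^{-3}/3$.

The cycle ends with $\|y\|\le\sqrt{2k}\,(k+2)\le k^2$. Leakage removes a charge $O(k^{-5})$ from $\ell_{r+1}$ per cycle, so its net gain is at least $k^{-3}/4$. It reaches $k/2$ after $O(k^5C_{r+1})$ cycles.

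In each cycle $\ell_r$ exchanges a charge $O(k^4)$. Its potential therefore moves in total by $O(k^9C_{r+1}/C_r)=O(k^{-7})$. The path potentials stay in $[-2k^2,2k^2]$. The leaf potentials also stay in this interval, since each moves toward a weighted mean of the other potentials. Both working conditions hold with a strict margin for large $k$, which proves the claim.

Start with $\ell_0$ at potential $1$ and all other buses at $0$. After each use of the claim, dividing all potentials by that of $\ell_{r+1}$ restores its hypothesis, and by linearity the claim applies again. After $k$ uses, $\ell_k$ lies at least $(k/2)^k$ above the hub. Subtracting the means of the initial and final states gives $w\to u$ with $0<\|w\|_\infty\le1$ and $S(u)\ge(k/2)^k/(3k+2)$. ∎
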